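\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\begin{document}
\title{On the Capacity of Joint Time and Concentration Modulation with a Few Counters at the Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint time and concentration (JTAC) modulation, a molecular transmitter chooses both the size and the instant of one release per slot. The achievable rates of Mirkarimi, Mirmohseni and Nasiri-Kenari for this channel come from receivers that keep one or two counters, a counter being a sum of the sub-interval counts with weights $0,\pm1$. This paper determines how far such receivers can go in the memoryless Poisson model with L\'evy delays. Let $E$ be the average molecule budget, $c$ the L\'evy parameter, and $a$ the larger of $c$ and the sub-interval length. Let the release window have length $Na$, and put $\nu=E\sqrt{c/a}$. Suppose that the release grid is fine, the background noise is weak, and $N$ exceeds an absolute constant. Then the best rate with $k\ge2$ counters is $\log E+\min\{\log N,\frac{k-2}{2}\log(1+\nu)\}$, up to an additive constant that depends only on $k$. Thus two counters gain only a bounded amount from a longer window, whereas three are within a constant of the full capacity when $N\le\sqrt\nu$. In a fast-diffusion limit with $N\to\infty$ and $N=o(\sqrt\nu)$, the loss with three counters tends to zero. The third counter has random signs and reads the coarse release time from the heavy tail of the diffusion.
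\end{abstract}

\section{Introduction}
A diffusion-based molecular link can carry information in how many molecules are released and in when they are released. Signaling by concentration leads to Poisson channels, studied at high intensity in \cite{LM} and with diffusion memory in \cite{Aminian}. Signaling by time leads to additive L\'evy noise, studied for one particle and for many simultaneously released particles in \cite{Farsad}.

Mirkarimi, Mirmohseni and Nasiri-Kenari \cite{MMN} combined the two in joint time and concentration (JTAC) modulation. Their receiver divides the slot into $n$ sub-intervals with counts $Y_1,\dots,Y_n$. They derive lower bounds on the capacity from three simple receivers. The first keeps a single $Y_i$, the second keeps the total and a single $Y_i$, and the third keeps the total and one difference $Y_i-Y_{i-1}$. The third performs best in their numerical study, and they suggest it for practical use. Their upper bound grows like $M\log M$ in the peak concentration $M$, so it does not show what these receivers lose.

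All three receivers keep at most two \emph{counters}, that is, sums of the $Y_i$ with weights in $\{-1,0,1\}$. We ask for the best rate over all receivers with $k$ counters. Our upper bounds hold for all channel parameters. Our lower bounds require a fine release grid, weak background noise and a release window that is not too short, as stated in conditions (A) and (B) of Section~\ref{sec:model}. With $E$, $N$ and $\nu$ as in the abstract, the results are as follows.

1) Under (A), the capacity with $k\ge2$ counters is
\[
\log E+\min\Big\{\log N,\ \frac{k-2}{2}\log(1+\nu)\Big\}+O_k(1).
\]
In a long window, each counter after the second adds $\frac12\log(1+\nu)$ nats, although the input has only two real parameters.

2) No choice of input law or of sub-intervals takes the receivers of \cite{MMN} beyond $\log E+O(1)$. Under (A) with $N\le\sqrt\nu$, one more counter adds $\log N-O(1)$ nats and comes within a constant of the receiver that stores all $n$ counts.

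3) In the fast-diffusion limit (B) with $N=o(\sqrt\nu)$, the gap between three counters and the full receiver tends to zero. We find their common rate, including its constant term.

Our receiver uses two counters for the arrivals in odd and in even time cells. These give the concentration and the release time within a cell, but they do not say which cell it was. The other counters attach random signs to the cells. The molecules in the $t^{-3/2}$ tail of the pulse meet a different sign pattern for each possible cell, and this identifies the cell. Proposition~\ref{prop:tail} shows that the gain fails for sufficiently light tails.

The closest work outside molecular communication is in depth imaging. Gupta \emph{et al.} \cite{Gupta} design a few correlation functions so that the delay traces a long curve in measurement space, an idea that goes back to Shannon \cite{Shannon}. Photon arrival histograms are replaced by a few linear statistics in \cite{Sheehan,GB}. These works study estimation error rather than capacity. Counters with random signs are familiar from streaming algorithms \cite{AMS}. Without noise, a generic linear map is almost surely injective once the number of measurements exceeds the dimension of the source \cite{BGS}, which suggests the number three here. Our contribution is to find the rate under Poisson noise with weights $0,\pm1$, with matching converses. We know of no earlier result of this kind for the JTAC channel.

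Section~\ref{sec:model} gives the model. Sections~\ref{sec:lower} and \ref{sec:upper} contain the lower and upper bounds, Section~\ref{sec:comp} compares them, and Section~\ref{sec:concl} concludes. Two longer proofs are in the appendices.

\textbf{Notation}: Logarithms are natural. We write $H$ for entropy, $h$ for differential entropy, $D_{KL}$ for relative entropy and $\Ex$ for expectation. The relation $u\lesssim v$ means $u=O(v)$, and $u\asymp v$ means $u\lesssim v\lesssim u$. Implied constants never depend on the channel parameters unless we say so. For $0<\xi\le1$, $h_\xi$ is the largest differential entropy of a law on $[0,1]$ with mean at most $\xi$.

\section{System Model}\label{sec:model}
We use the memoryless Poisson model of \cite{MMN}, in which the molecules left at the end of a slot are removed. Put
\[
\Phi(y)=\operatorname{erfc}\big(1/\sqrt{2y}\big),\qquad \varphi(y)=\Phi'(y)=(2\pi y^3)^{-1/2}e^{-1/(2y)}\qquad(y>0),
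\]
and $\Phi(y)=0$ for $y\le0$. The delay of a molecule has distribution function $\Phi(t/c)$. Note that $1-\Phi(y)\le y^{-1/2}$.

Transmitter: In a slot of length $T_s$, it releases a concentration $X$ at a time $T\in\{0,\sigma_x,\dots,(m-1)\sigma_x\}$, where $\tau_x=(m-1)\sigma_x\le T_s$. The constraints are $0\le X\le M$ and $\Ex X\le E$. We assume $1\le E\le M$ throughout.

Receiver: The slot consists of $n$ sub-intervals of length $t_b=T_s/n$. Given $(X,T)=(x,t)$, their counts are independent, with
\[
Y_i\sim\mathrm{Poisson}\Big(x\Big[\Phi\Big(\frac{it_b-t}{c}\Big)-\Phi\Big(\frac{(i-1)t_b-t}{c}\Big)\Big]+\lambda_0\Big).
\]
Here $\lambda_0\ge0$ is the background noise. A $k$-counter receiver fixes a matrix $W\in\{-1,0,1\}^{k\times n}$ and keeps only $Z=WY$. The full capacity and the $k$-counter capacity are
\[
C=\sup_{P_{X,T}}I(X,T;Y),\qquad C_k=\max_W\sup_{P_{X,T}}I(X,T;WY)\le C .
\]
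The results are expressed through
\[
a=\max\{c,t_b\},\qquad N=\tau_x/a,\qquad \nu=E\sqrt{c/a}.
\]
Up to a constant factor, $\nu$ is the mean number of molecules, out of $E$, that are delayed by more than $a$. We use two sets of conditions.
\begin{itemize}
\item[(A)] $N\ge N_0$, $\sigma_x\le c/\sqrt E$ and $n\lambda_0\le\nu/N_0$. Here $N_0$ is an absolute constant, fixed in the proof of Theorem~\ref{th:low1}.
\item[(B)] Along a sequence of channels, $E/M=\xi$ is fixed, $E\to\infty$, $N\to\infty$, $c/t_b\to0$, $\sigma_x\sqrt E/c\to0$ and $n\lambda_0\le\nu$.
\end{itemize}

We shall divide time into \emph{cells} $((i-1)w,iw]$ of some length $w\ge c$. Put $\varepsilon=\sqrt{c/w}$. A molecule released at time $jw-cs$, with $0<s\le\varepsilon^{-2}$, arrives in cell $j+l$ with probability
\[
p_0(s)=\Phi(s),\qquad p_l(s)=\Phi(s+l\varepsilon^{-2})-\Phi(s+(l-1)\varepsilon^{-2})\quad(l\ge1).
\]
For $y\ge1$ we have $\varphi(y)\asymp y^{-3/2}$ and $|\varphi'(y)|\le\frac{3}{2y}\varphi(y)$. Hence, with absolute constants,
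\begin{equation}\label{eq:tail}
p_l(s)\asymp\varepsilon\, l^{-3/2},\qquad |p_l'(s)|\le\tfrac32\varepsilon^2p_l(s)\qquad(l\ge2).
\end{equation}
Also $p_1=1-\Phi-\sum_{l\ge2}p_l$. Finally, define
\[
g=\frac{\varphi}{\sqrt{\Phi(1-\Phi)}},\qquad \pi_\eta=\int_\eta^{1/\eta}g(s)\,ds .
\]
The substitution $u=\Phi(s)$ gives $\int_0^\infty g=\pi$, so $\pi_\eta\to\pi$ as $\eta\to0$.

\section{Lower Bounds on Channel Capacity}\label{sec:lower}
Both of our lower bounds come from the same receiver.

\begin{theorem}\label{th:low1}
Under (A), for every $k\ge2$,
\[
C_k\ge\log E+\min\Big\{\log N,\frac{k-2}{2}\log(1+\nu)\Big\}-O_k(1).
\]
\end{theorem}

\begin{theorem}\label{th:low2}
Fix $k\ge3$. Under (B), if $N=o(\nu^{(k-2)/2})$, then
\[
C_k\ge\log\frac{NM}{2e}+h_\xi-o(1).
\]
\end{theorem}

\subsection{The scheme}
Fix $\eta\in(0,\frac12]$ and put $d=k-2$. In this subsection and in Appendix~\ref{app:A}, implied constants may depend on $\eta$ and $k$. Let the cell length $w$ be a multiple of $t_b$, let $L$ be an integer, and put $\mu=E\varepsilon$. We assume
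\begin{equation}\label{eq:setup}
\varepsilon\le\varepsilon_0(\eta),\qquad n\lambda_0\le\mu,\qquad \Delta:=\sigma_x\sqrt E/c\le1,\qquad 1\le L\le\tau_x/w-1,
\end{equation}
where $\varepsilon_0(\eta)\le\sqrt\eta$ is sufficiently small and does not depend on $k$.

The slot contains $n'\ge L+1$ complete cells. Let $V=(V_1,\dots,V_{n'})$ be their counts. The receiver keeps
\[
Z_1=\sum_{i\text{ odd}}V_i,\qquad Z_2=\sum_{i\text{ even}}V_i,\qquad (Z_3,\dots,Z_k)=\Omega V,
\]
where $\Omega$ is a $d\times n'$ matrix of independent uniform signs, drawn independently of the input.

The transmitter draws three independent variables. The cell $J$ is uniform on $\{1,\dots,L\}$. The concentration $X$ has a bounded density on $[\eta E,E/\eta]$ and satisfies the input constraints. The offset $S$ has density $g/\pi_\eta$ on $[\eta,1/\eta]$, which is a truncated Jeffreys prior \cite{CB}. The release time is the grid point $T=Jw-c\tilde S$ for which $\tilde S\in[\eta,1/\eta]$ is closest to $S$. By \eqref{eq:setup} such a point exists, and $|\tilde S-S|\le\Delta/\sqrt E$.

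Let $Z^{(j)}$ be the pair $(Z_1,Z_2)$, ordered so that the counter containing cell $j$ comes first. Given $(J,X,\tilde S)=(j,x,s)$, its entries are independent Poisson variables with mean vector $\psi_j(x,s)+b_j$. The background vector $b_j$ has entries at most $\mu$, and
\[
\psi_j(x,s)=\big(x\alpha_j(s),\,x\beta_j(s)\big),
\]
where $\alpha_j$ and $\beta_j$ are the sums of $p_l$ over even and odd $l\le n'-j$. By \eqref{eq:tail}, uniformly for $j\le L$ and $s\in[\eta,1/\eta]$,
\begin{equation}\label{eq:ab}
(\alpha_j,\beta_j,\alpha_j',\beta_j')=(\Phi,1-\Phi,\varphi,-\varphi)+O(\varepsilon).
\end{equation}
For small $\varepsilon_0$, the derivative of $\alpha_j/(\alpha_j+\beta_j)$ is therefore bounded below by a positive constant. So $s$ can be recovered from the ratio of the entries of $\psi_j$, and then $x$ from their sum. On the rectangle $\mathcal R=[\eta E,E/\eta]\times[\eta,1/\eta]$ this gives
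\begin{equation}\label{eq:lip}
|x-x'|+E|s-s'|\lesssim\|\psi_j(x,s)-\psi_j(x',s')\|_2 .
\end{equation}

\begin{lemma}\label{lem:local}
Under \eqref{eq:setup},
\[
I(X,S;Z_1,Z_2\mid J)\ge h(X)+\log\frac{\pi_\eta}{2\pi e}-O(1).
\]
The term $O(1)$ may be replaced by $o(1)$ if $\varepsilon\to0$, $\Delta\to0$ and $E\to\infty$.
\end{lemma}
\begin{proof}
Let $U=2\sqrt{\psi_J(X,S)+b_J}$, with the root taken entrywise. For fixed $J=j$, the map $(x,s)\mapsto U$ is injective by \eqref{eq:lip}. By \eqref{eq:ab}, its Jacobian has absolute value
\[
\frac{x|\alpha_j\beta_j'-\alpha_j'\beta_j|}{\sqrt{(x\alpha_j+b_{j,1})(x\beta_j+b_{j,2})}}=g(s)\,e^{O(\varepsilon)} .
\]
Since $h(S)+\Ex\log g(S)=\log\pi_\eta$, we get $h(U|J)=h(X)+\log\pi_\eta+O(\varepsilon)$.

If $P\sim\mathrm{Poisson}(u)$, then $(2\sqrt P-2\sqrt u)^2\le4(P-u)^2/u$. The mean of the left side is thus at most $4$. It tends to $1$ as $u\to\infty$, by the central limit theorem and uniform integrability. Replacing $S$ by $\tilde S$ changes $U$ by $O(\sqrt E\,|S-\tilde S|)=O(\Delta)$. Hence both entries of $U-2\sqrt{Z^{(J)}}$ have second moment at most some $\gamma=O(1)$, and $\gamma\to1$ in the stated limit. The Gaussian entropy bound gives $h(U|Z_1,Z_2,J)\le\log(2\pi e\gamma)$. Subtracting proves the lemma.
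\end{proof}

The next lemma is the main step. It says that the random counters identify the cell.

\begin{lemma}\label{lem:cell}
Assume \eqref{eq:setup}, $d\ge1$ and $L\le\mu^{d/2}$. Then $H(J|Z,\Omega)=O(1)$. If also $\varepsilon\to0$, $L\to\infty$ and $L/\mu^{d/2}\to0$, then $H(J|Z,\Omega)\to0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

Some value of $\Omega$ does at least as well as the average. By data processing and the chain rule,
\begin{equation}\label{eq:chain}
C_k\ge I(J,X,S;Z\mid\Omega)\ge\log L-H(J|Z,\Omega)+I(X,S;Z_1,Z_2\mid J).
\end{equation}

\subsection{First lower bound}
\begin{proof}[Proof of Theorem~\ref{th:low1}]
Take $\eta=\frac12$, $\varepsilon_0=\varepsilon_0(\frac12)$ and
\[
N_0=2(1+\varepsilon_0^{-2}),\qquad w=t_b\big\lceil c/(\varepsilon_0^2t_b)\big\rceil .
\]
Then $\varepsilon\le\varepsilon_0$ and $a\le w\le N_0a/2$. It follows that $\nu/N_0\le\mu\le\nu$ and $\tau_x/w\ge2N/N_0\ge2$. Let $X$ be uniform on $[E/2,E]$, and let
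\[
L=\min\big\{\lfloor\tau_x/w\rfloor-1,\ \max\{1,\lfloor\mu^{d/2}\rfloor\}\big\}.
\]
Then \eqref{eq:setup} holds and $\log L\ge\min\{\log N,\frac d2\log(1+\nu)\}-O_k(1)$. If $L=1$, then $H(J|Z,\Omega)=0$. Otherwise Lemma~\ref{lem:cell} applies. Now use Lemma~\ref{lem:local} in \eqref{eq:chain}.
\end{proof}

\subsection{Second lower bound}
\begin{proof}[Proof of Theorem~\ref{th:low2}]
Fix $\eta\le\min\{\xi,\frac12\}$. Take $w=t_b$ and $L=\lfloor N\rfloor-1$. Eventually $\mu=\nu$ and \eqref{eq:setup} holds. Let $X^*$ attain $h_\xi$; its law is uniform or truncated exponential. Put $X=\eta E+(1-\eta)MX^*$. Then $\eta E\le X\le M\le E/\eta$ and $\Ex X\le E$. Lemmas~\ref{lem:local} and \ref{lem:cell} and \eqref{eq:chain} give
\[
C_k\ge\log(NM)+h_\xi+\log\frac{(1-\eta)\pi_\eta}{2\pi e}-o(1).
\]
Let $\eta\to0$.
\end{proof}

\section{Upper Bounds on Channel Capacity}\label{sec:upper}
The bounds in this section hold for every release grid and also for continuous release times. Background noise adds an independent vector to $Y$ and to $WY$, so we may take $\lambda_0=0$ in the proofs.

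\subsection{Receivers with $k$ counters}
\begin{theorem}\label{th:up1}
For all channel parameters, $C_1\le\frac12\log E+O(1)$ and
\[
C_k\le\log E+\frac{k-2}{2}\log(1+\nu)+O_k(1)\qquad(k\ge2).
\]
\end{theorem}
\begin{proof}
The counters may overlap, so we first pass to a basis adapted to the input. Fix $W$. For each nonzero $v\in\{-1,0,1\}^k$, let $\tilde Y_v$ be the sum of the $Y_i$ whose column in $W$ is $v$. Given $(X,T)$, these are independent Poisson variables with means $\lambda_v\ge0$, and $Z=\sum_vv\tilde Y_v$.

List all these vectors $v$ in order of decreasing $\lambda_v$, breaking ties by a fixed rule. Keep each vector that is not in the span of the earlier ones. This gives a basis $B=(v_1,\dots,v_k)$ of $\mathbb R^k$ that is a function of $(X,T)$, with $H(B)\le k^2\log3$. Put $u_r=\lambda_{v_r}$, so that $X\ge u_1\ge\dots\ge u_k$.

Remove the sub-interval in which the release occurs and the next one. The remaining sub-intervals have total mean at most $X(1-\Phi(t_b/c))\le X\sqrt{c/a}$. If $k\ge3$, one of $v_1,v_2,v_3$ is the column of neither removed sub-interval, so $u_3\le X\sqrt{c/a}$. Hence $\Ex u_r\le E_r$, where $E_1=E_2=E$ and $E_r=1+\nu$ for $r\ge3$.

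Given the $\tilde Y_v$ outside the basis, $Z$ determines those in the basis. The largest mass of $\mathrm{Poisson}(u)$ is $O((1+u)^{-1/2})$. Therefore
\begin{equation}\label{eq:cond}
H(Z|X,T)\ge\frac12\sum_r\Ex\log(1+u_r)-O(k).
\end{equation}

Next let $U=\det(B)B^{-1}Z\in\mathbb Z^k$. A vector $v$ with $\lambda_v>u_r$ lies in the span of $v_1,\dots,v_{r-1}$ and does not contribute to $U_r$. Thus $\Ex[\,|U_r|\mid X,T]\le O_k(1)\,u_r$. In the spirit of the duality bounds of \cite{LM}, bound $H(U_r)$ by the cross entropy with the law on $\mathbb Z$ proportional to $(1+|z|)^{-1/2}e^{-|z|/E_r}$. Its normalizing sum is at most $5\sqrt{E_r}$, so
\begin{equation}\label{eq:out}
H(U_r)\le\tfrac12\log E_r+\tfrac12\Ex\log(1+u_r)+O_k(1).
\end{equation}
Since $H(Z)\le H(B)+\sum_rH(U_r)$, \eqref{eq:cond} and \eqref{eq:out} give $I(X,T;Z)\le\frac12\sum_r\log E_r+O_k(1)$.
\end{proof}

\subsection{The full receiver}
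We need a bound that is uniform as the window grows. The following inequality comes from Shtarkov's sum \cite{Shtarkov}; see also \cite{Gorecki}.

\begin{lemma}\label{lem:fisher}
Let a smooth family of discrete laws, indexed by an interval, have Fisher information $F(t)$. The channel from $t$ to $K$ independent samples has capacity at most $\log\big(1+\sqrt K\int\sqrt{F(t)}\,dt\big)$.
\end{lemma}
\begin{proof}
Let $P_t$ be the law of the $K$ samples. The capacity is at most $\log\sum_y\sup_tP_t(y)$. For any $t_0$, we have $\sup_tP_t(y)\le P_{t_0}(y)+\int|\partial_tP_t(y)|\,dt$. Finally, $\sum_y|\partial_tP_t(y)|\le\sqrt{KF(t)}$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{th:up2}
For all channel parameters, $C\le\log E+\log(1+N)+O(1)$. Under (B),
\begin{equation}\label{eq:sharp}
C\le\log\frac{NM}{2e}+h_\xi+o(1).
\end{equation}
\end{theorem}
\begin{proof}
Let the receiver also see all sub-intervals after $T_s$. The total count $K$ is then $\mathrm{Poisson}(X)$. Given $K$, the output consists of $K$ independent arrival indices whose law depends only on $T$. If $\Gamma(K)$ is the capacity from $T$ to these indices, then
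\begin{equation}\label{eq:split}
I(X,T;Y)\le I(X;K)+\Ex\,\Gamma(K).
\end{equation}
The estimates \eqref{eq:cond} and \eqref{eq:out} for a single Poisson variable give $I(X;K)\le\frac12\log E+O(1)$. By Jensen's inequality, the first claim follows once we show that
\begin{equation}\label{eq:Gamma}
\Gamma(K)\le\log(1+N)+\tfrac12\log(1+K)+O(1).
\end{equation}

If $t_b<c$, the Fisher information about $T$ in one index is at most that in the exact arrival time. The latter is $c^{-2}\int\varphi'^2/\varphi=O(c^{-2})$, so Lemma~\ref{lem:fisher} gives \eqref{eq:Gamma}.

If $t_b\ge c$, take $w=t_b$. At most $1+N$ cells can contain the release, so
\begin{equation}\label{eq:onecell}
\Gamma(K)\le\log(1+N)+\Gamma_1(K),
\end{equation}
where $\Gamma_1(K)$ is the capacity from $s\in(0,\varepsilon^{-2}]$ to $K$ samples of $(p_l(s))_{l\ge0}$. Integrating $\varphi$ over $[s+\frac12\varepsilon^{-2},s+\varepsilon^{-2}]$ shows that $p_1\gtrsim\varepsilon$. With \eqref{eq:tail}, this gives $p_1\gtrsim1-\Phi$. Also $p_1'=-\varphi+O(\varepsilon^3)$. Hence, with an absolute constant,
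\begin{equation}\label{eq:F}
\sqrt{F(s)}=\Big(\sum_l p_l'^2/p_l\Big)^{1/2}\lesssim g(s)+\varepsilon^{5/2}.
\end{equation}
The integral of the right side over $(0,\varepsilon^{-2}]$ is at most $\pi+\sqrt\varepsilon$. So $\Gamma_1(K)\le\frac12\log(1+K)+O(1)$, which proves \eqref{eq:Gamma}. The proof of \eqref{eq:sharp} is in Appendix~\ref{app:B}.
\end{proof}

\section{Comparison of the Bounds}\label{sec:comp}
Theorems~\ref{th:low1}--\ref{th:up2} and $C_k\le C$ give the two main conclusions.

\begin{corollary}\label{cor:1}
Under (A), for every $k\ge2$,
\[
C_k=\log E+\min\Big\{\log N,\frac{k-2}{2}\log(1+\nu)\Big\}+O_k(1).
\]
If also $N\le(1+\nu)^{(k-2)/2}$, then $C-C_k=O_k(1)$.
\end{corollary}

\begin{corollary}\label{cor:2}
Fix $k\ge3$. Under (B) with $N=o(\nu^{(k-2)/2})$, both $C_k$ and $C$ equal $\log\frac{NM}{2e}+h_\xi+o(1)$.
\end{corollary}

The threshold $\nu^{(k-2)/2}$ has the right order. Under (A), if $\nu\to\infty$ and $N/\nu^{(k-2)/2}\to\infty$, then $C-C_k\ge C_{k+1}-C_k\to\infty$.

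Now consider the schemes of \cite{MMN} in the Poisson model. The first has rate $I(X,T;Y_i)\le C_1$. The other two have rates of the form
\[
I(X;Z_1)+I(T;Z_2|X)\le I(X,T;Z_1,Z_2)\le C_2\le\log E+O(1),
\]
where $Z_1$ is the total and $Z_2$ is $Y_i$ or $Y_i-Y_{i-1}$. For example, take $t_b=c$, $\lambda_0=0$, $\sigma_x\le c/\sqrt E$ and $N=\sqrt E$, with $E$ large. These schemes achieve at most $\log E+O(1)$, while both $C_3$ and $C$ equal $\frac32\log E+O(1)$. With $N=E^{(k-2)/2}$ instead, both $C_k$ and $C$ equal $\frac k2\log E+O_k(1)$. The rates of \cite{MMN} can therefore be exceeded by an arbitrarily large factor.

The last result shows the role of the heavy tail.

\begin{proposition}\label{prop:tail}
Replace the L\'evy law by any law of a positive, possibly infinite, delay such that $\Pr(\ell t_b<\text{delay}<\infty)\le1/E$ for some integer $\ell\ge0$. Let $C_{\rm loc}$ be the capacity when $T\in[0,t_b)$, $\lambda_0=0$ and all sub-intervals of $(0,\infty)$ are observed. Then, for every release window,
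\[
C_k\le C_{\rm loc}+k(\ell+1)\log3+k\log6 .
\]
\end{proposition}
\begin{proof}
Again take $\lambda_0=0$. Define $J$ by $T\in[(J-1)t_b,Jt_b)$. Let $\Pi$ consist of columns $J,\dots,J+\ell$ of $W$, with zero columns beyond $n$. Let $Y'=(Y_J,\dots,Y_{J+\ell})$, with the counts continued past $T_s$. Then $Z=\Pi Y'+Z'$, where each entry of $Z'$ is an integer of mean absolute value at most $1$. Cross entropy with the law $2^{-|z|}/3$ gives $H(Z')\le k\log6$. The law of $Y'$ depends only on $X$ and on $T$ modulo $t_b$. Hence $I(X,T;Z)\le C_{\rm loc}+H(\Pi)+H(Z')$, and $\Pi$ takes at most $3^{k(\ell+1)}$ values.
\end{proof}

Fix the delay law and $t_b$, let constants depend on them, and let $E$ grow. For L\'evy delays, the proof of Theorem~\ref{th:up2} gives $C_{\rm loc}\le\log E+O(1)$. Under (A), a long window thus gains at least $\frac{k-2}{2}\log E-O_k(1)$ over $C_{\rm loc}$. If the molecules have a bounded lifetime, the gain is $O(k)$. If the tail of the delay is $O(e^{-\theta t})$, as with a flow, the gain is at most $\frac{k\log3}{\theta t_b}\log E+O(k)$.

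\section{Conclusion}\label{sec:concl}
For fine release grids, weak background noise and windows that are not too short, we found the JTAC capacity with any fixed number $k\ge2$ of counters to within a constant. Two counters gain only a bounded amount from a longer window. A third recovers the full capacity within a constant for $N\le\sqrt\nu$, and with vanishing loss in the fast-diffusion limit when $N=o(\sqrt\nu)$. Our sign patterns are random, and we have not optimized the constants. Explicit patterns, coarse release grids, strong background noise and the exact rate under flow remain open.

\appendices
\section{Proof of Lemma~\ref{lem:cell}}\label{app:A}
Let $\omega$ be a vector of independent uniform signs, $v$ a fixed real vector and $\delta>0$. We use two classical facts. Esseen's inequality \cite{Esseen} gives, with an absolute constant,
\begin{equation}\label{eq:esseen}
\Pr(|\langle\omega,v\rangle|\le\delta)\lesssim\delta\int_{-1/\delta}^{1/\delta}\prod_i|\cos(\theta v_i)|\,d\theta .
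\end{equation}
The Erd\H{o}s--Littlewood--Offord inequality \cite{Erdos} bounds the same probability by $Q^{-1/2}$ if at least $Q$ entries of $v$ exceed $\delta$ in absolute value.

\begin{lemma}\label{lem:small}
Let $0<\kappa\le1$ and $D\ge1$. Suppose that $v$ has entries $v_l$, $2\le l<D$, with $\kappa l^{-3/2}\le|v_l|\le\kappa^{-1}l^{-3/2}$, its other entries being arbitrary. Then $\Pr(|\langle\omega,v\rangle|\le\delta)=O_\kappa(\delta+D^{-3/2})$.
\end{lemma}
\begin{proof}
By monotonicity in $\delta$, it suffices to prove the bound $O_\kappa(\delta)$ for $\delta\ge15D^{-3/2}/\kappa$. For $1\le|\theta|\le1/\delta$, put $u=(|\theta|/\kappa)^{2/3}$ and $l_0=\lceil u\rceil+1$. Then $2l_0\le6u\le D$. Each $l$ with $l_0\le l<2l_0$ satisfies $6^{-3/2}\kappa^2\le|\theta v_l|\le1$. Since $|\cos y|\le e^{-y^2/2}$ for $|y|\le1$, the product in \eqref{eq:esseen} is at most $\exp(-\kappa^4|\theta|^{2/3}/432)$. For $|\theta|<1$ it is at most $1$. The integral is therefore $O_\kappa(1)$.
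\end{proof}

We now prove Lemma~\ref{lem:cell} in three steps. Let $\bar V$ be $V$ minus its known background mean.

\emph{Step 1) A template for each cell.} For each $j\le L$, let $(\hat x_j,\hat s_j)\in\mathcal R$ minimize $\|\psi_j(x,s)+b_j-Z^{(j)}\|_2$. Define $v^j\in\mathbb R^{n'}$ by
\[
v^j_i=0\quad(i<j),\qquad v^j_{j+l}=\hat x_j\,p_l(\hat s_j)\quad(l\ge2).
\]
Choose the two remaining entries $v_j^j$ and $v^j_{j+1}$ so that $v^j$ has the same odd and even sums as $\bar V$. This choice will cancel the large noise in the first two cells. All templates are functions of $(Z_1,Z_2)$, so $\Omega$ is independent of $(J,V,v^1,\dots,v^L)$.

By minimality,
\[
\|\psi_J(\hat x_J,\hat s_J)-\psi_J(X,\tilde S)\|_2\le2\|\psi_J(X,\tilde S)+b_J-Z^{(J)}\|_2 ,
\]
and the right side has second moment $O(E)$. By \eqref{eq:lip}, the variable $G=|\hat x_J-X|+E|\hat s_J-\tilde S|$ satisfies $\Ex G^2=O(E)$.

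Consider $\bar V-v^J$. Each entry with index $i\notin\{J,J+1\}$ is the sum of the fluctuation $V_i-\Ex[V_i|X,T]$ and a fitting error. Given the input, these fluctuations are independent, and their total variance is $O(\mu)$ by \eqref{eq:tail} and \eqref{eq:setup}. By \eqref{eq:tail}, the absolute values of the fitting errors sum to $O(\varepsilon G)$, whose second moment is $O(\varepsilon^2E)=O(\mu)$. Each of the entries $J$ and $J+1$ is minus the sum of the other entries of the same parity. It follows that
\begin{equation}\label{eq:res}
\Ex\|\bar V-v^J\|_2^2=O(\mu).
\end{equation}

\emph{Step 2) The rank of the true cell.} From $(Z,\Omega)$ one can compute
\[
\rho_j=\|\Omega(\bar V-v^j)\|_\infty/\sqrt\mu\qquad(j\le L).
\]
By \eqref{eq:res} and independence, $\Ex\rho_J^2=O(1)$. Order the cells by increasing $\rho_j$, breaking ties by index, and let $R$ be the rank of $J$. Then $(R,Z,\Omega)$ determines $J$. Cross entropy with the law $i^{-\gamma}/\zeta(\gamma)$ on the positive integers gives
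\begin{equation}\label{eq:rank}
H(J|Z,\Omega)\le H(R)\le\gamma\,\Ex\log R+\log\zeta(\gamma)\qquad(\gamma>1).
\end{equation}
Let $A(r)$ be the number of $j\ne J$ with $\|\Omega(v^J-v^j)\|_\infty\le r\sqrt\mu$. By the triangle inequality, $R\le1+A(2\rho_J)$.

Condition on $(J,V)$, fix $j\ne J$, and put $D=|j-J|$. At the indices $\min\{j,J\}+l$ with $2\le l<D$, the later template vanishes and the earlier one is $\asymp\mu l^{-3/2}$. Apply Lemma~\ref{lem:small} to $(v^J-v^j)/\mu$ and to each of the $d$ independent rows of $\Omega$. This gives
\begin{equation}\label{eq:pair}
\Pr\big(j\text{ is counted in }A(r)\mid J,V\big)\lesssim\big(r\mu^{-1/2}+D^{-3/2}\big)^d\lesssim r^d\mu^{-d/2}+D^{-3/2}.
\end{equation}
Since $L\le\mu^{d/2}$ and $\sum_DD^{-3/2}<\infty$, we have $\Ex A(r)\lesssim r^d$ for $r\ge1$. Hence
\[
A^*=\sum_{i\ge0}2^{-i(d+1)}A(2^i)
\]
has bounded mean. As $A$ is nondecreasing, $A(r)\le A^*(1+2r)^{d+1}$ for all $r\ge0$. Thus $R\le(1+A^*)(1+4\rho_J)^{d+1}$. Using $\log^2(1+y)\le y$, we obtain
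\begin{equation}\label{eq:ui}
\Ex\log^2R=O(1).
\end{equation}
Taking $\gamma=2$ in \eqref{eq:rank} proves the first claim.

\emph{Step 3) The limit.} Now let $\varepsilon\to0$, $L\to\infty$ and $L/\mu^{d/2}\to0$, so that $\mu\to\infty$. Fix $r\ge1$ and positive integers $D_0$ and $Q$. If $R>1$, then $2\rho_J>r$ or $A(r)\ge1$. The first event has probability $O(r^{-2})$. By \eqref{eq:pair}, the cells with $D>D_0$ contribute $O(D_0^{-1/2})+o(1)$ to $\Ex A(r)$.

For the cells with $1\le D\le D_0$, we use the indices at which the two templates overlap. With probability tending to one, $J+D_0+2Q+1\le n'$, so the indices used below exist. For fixed $l\ge2$, uniformly for $s\in[\eta,1/\eta]$,
\[
\frac{p_l(s)}{\varepsilon}\to q_l:=\frac1{\sqrt{2\pi}}\int_{l-1}^lt^{-3/2}\,dt .
\]
For $2\le l\le2Q+1$, the entry of $(v^J-v^j)/\mu$ at index $\max\{j,J\}+l$ is therefore
\[
\pm(y\,q_{l+D}-y'q_l)+o(1),
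\]
where $y,y'\in[\eta,1/\eta]$ do not depend on $l$.

The function $t^{-3/2}$ is a continuous mixture of decaying exponentials, so $(q_l)$ is strictly log-convex. Hence $q_{l+D}/q_l$ is strictly increasing in $l$. The linear map from $(y,y')$ to the main terms at $l$ and $l+1$ is thus invertible. Apply this for $l=2,4,\dots,2Q$. Eventually, at least $Q$ entries of $v^J-v^j$ have absolute value at least $\kappa'\mu>r\sqrt\mu$, where $\kappa'>0$ depends only on $\eta$, $D_0$ and $Q$. By the Erd\H{o}s--Littlewood--Offord inequality, each such $j$ is counted in $A(r)$ with conditional probability at most $Q^{-1/2}$. Altogether,
\[
\limsup\Pr(R>1)\le O\big(r^{-2}+D_0^{-1/2}\big)+2D_0Q^{-1/2}.
\]
Let $Q\to\infty$, and then $D_0,r\to\infty$. This shows that $\Pr(R>1)\to0$. By \eqref{eq:ui} and the Cauchy--Schwarz inequality, $\Ex\log R\to0$. Since $\zeta(\gamma)\to1$ as $\gamma\to\infty$, \eqref{eq:rank} proves the second claim. \hfill$\square$

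\section{Proof of \eqref{eq:sharp}}\label{app:B}
We continue from \eqref{eq:split} and \eqref{eq:onecell}, with $w=t_b$ and $\varepsilon\to0$.

\emph{Step 1) The release time within one cell.} We show that, as $K\to\infty$ and $\varepsilon\to0$ at any relative speed,
\begin{equation}\label{eq:G1}
\Gamma_1(K)\le\frac12\log\frac{\pi K}{2e}+o(1).
\end{equation}
If an input set is divided into parts with capacities $\Gamma^{(i)}$, its capacity is at most $\log\sum_ie^{\Gamma^{(i)}}$. This follows by revealing the part to the receiver. Fix $\eta$, and divide $(0,\varepsilon^{-2}]$ into $[\eta,1/\eta]$, with capacity $\Gamma_{\rm mid}$, and two outer intervals. Lemma~\ref{lem:fisher} and \eqref{eq:F} give, with an absolute constant,
\begin{equation}\label{eq:three}
e^{\Gamma_1(K)}\le e^{\Gamma_{\rm mid}}+2+O\big(\sqrt K(\pi-\pi_\eta+\sqrt\varepsilon)\big).
\end{equation}

Let $S$ have any law on $[\eta,1/\eta]$. The number $K_0$ of samples equal to $0$ is binomial with parameters $K$ and $\Phi(S)$. Xie and Barron \cite{XB} proved that the channel from a parameter in $[0,1]$ to $K$ Bernoulli samples has capacity $\frac12\log\frac{\pi K}{2e}+o(1)$. This bounds $I(S;K_0)$.

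Given $K_0$, the positions of the zeros carry no information. The other samples are independent with law $r_S$, where $r_s(l)=p_l(s)/(1-\Phi(s))$ for $l\ge1$. By \eqref{eq:tail}, with constants depending on $\eta$, we have $r_s(l)\asymp\varepsilon l^{-3/2}$ and $|\partial_sr_s(l)|\lesssim\varepsilon l^{-3/2}$ for $l\ge2$. Consequently $r_s(1)=1-O(\varepsilon)$ and $\partial_sr_s(1)=O(\varepsilon)$. For small $\varepsilon$, bounding relative entropy by the $\chi^2$ divergence gives
\[
D_{KL}(r_s\|r_{s'})=O_\eta\big(\varepsilon(s-s')^2\big).
\]
Let $\hat S\in[\eta,1/\eta]$ minimize $|\Phi(\hat S)-K_0/K|$. Then $\Ex(\hat S-S)^2=O_\eta(1/K)$. Since $\hat S$ is a function of $K_0$, the information in the samples given $K_0$ is at most
\[
K\,\Ex D_{KL}(r_S\|r_{\hat S})=O_\eta(\varepsilon).
\]
Thus $\Gamma_{\rm mid}\le\frac12\log\frac{\pi K}{2e}+o(1)$. Substituting in \eqref{eq:three} and then letting $\eta\to0$ proves \eqref{eq:G1}.

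\emph{Step 2) The concentration.} Put
\[
f(x)=\Ex[\Gamma_1(K)\mid X=x]-H(\mathrm{Poisson}(x)).
\]
We know that $\Gamma_1(K)\le\frac12\log(1+K)+O(1)$ and $H(\mathrm{Poisson}(x))\ge\frac12\log(1+x)-O(1)$. So $f$ is bounded above by an absolute constant. Moreover, $H(\mathrm{Poisson}(x))=\frac12\log(2\pi ex)+o(1)$ as $x\to\infty$. With \eqref{eq:G1} and Jensen's inequality, this gives
\begin{equation}\label{eq:f}
f(x)\le-\log(2e)+o(1)\qquad(x\to\infty,\ \varepsilon\to0).
\end{equation}
Let $\Theta$ be an independent uniform variable on $[0,1]$, and put $K^*=(K+\Theta)/M$. Then $H(K)=\log M+h(K^*)$, so \eqref{eq:split} and \eqref{eq:onecell} give
\begin{equation}\label{eq:last}
I(X,T;Y)-\log\big((1+N)M\big)\le h(K^*)+\Ex f(X).
\end{equation}

Take any sequence of admissible inputs. Every subsequence has a further subsequence along which the law of $X/M$ converges weakly to a law $P$ on $[0,1]$ with mean at most $\xi$. Since $\Ex|K^*-X/M|\le(\sqrt M+1)/M$, the law of $K^*$ also converges to $P$, and its mean converges to that of $P$. Now
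\[
h(K^*)=\Ex K^*-D_{KL}\big(P_{K^*}\|\mathrm{Exp}(1)\big),
\]
and relative entropy is weakly lower semicontinuous. Hence $\limsup h(K^*)\le h(P)\le h_\xi$, where $h(P)=-\infty$ if $P$ has no density.

If $P$ has an atom at $0$, the right side of \eqref{eq:last} therefore tends to $-\infty$. Otherwise $X\to\infty$ in probability. Then \eqref{eq:f} and the upper bound on $f$ give $\limsup\Ex f(X)\le-\log(2e)$. In both cases the right side of \eqref{eq:last} has upper limit at most $h_\xi-\log(2e)$. Since $N\to\infty$, this proves \eqref{eq:sharp}. \hfill$\square$

\end{document}
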